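\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\operatorname{Ric}}

\begin{document}

\centerline{\bf On Tomaszewski's inequality for eigenfunctions}
\centerline{\bf under a Ricci curvature bound.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} Let $f$ be a nonconstant real Laplace eigenfunction on a closed connected manifold of nonnegative Ricci curvature, and let $Pr$ be the normalized volume. We prove that if $\|f\|_2=1$, then
$$
Pr(|f|\leq 1)\geq \frac 12 .
$$
The constant is sharp, and it is the same as in Tomaszewski's inequality for sums of random signs. The bound also holds for Wiener chaos of every order, for Dirichlet and Neumann eigenfunctions of smooth bounded convex domains, and for homogeneous multilinear forms of degree $k$ in random signs with influences at most $(Ck)^{-16k}$. On an arbitrary closed manifold it holds up to an error $O(1/\lambda)$, where $\lambda$ is the eigenvalue. For closed manifolds of nonnegative Ricci curvature we also find the sharp upper bound for $\|f\|_p$ when $1\leq p\leq 2$ and the sharp lower bound when $p\geq 2$.
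\par}

\bigskip
{\bf Introduction.}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs and let $Q=\sum w_i\varepsilon_i$ with $\sum w_i^2=1$. Tomaszewski asked whether $Pr(|Q|\leq 1)\geq \frac12$. Here Chebyshev's inequality by itself gives nothing. R.~Holzman and D.J.~Kleitman \cite{HK} obtained the bound $\frac38$. A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR} obtained $\frac13$ by applying Chebyshev's inequality after a stopping time. I.~Shnurnikov \cite{Sh} refined their argument to $0.36$ and proposed the fourth moment as a way to $0.4$, a value later reached in \cite{BH}. Finally N.~Keller and O.~Klein \cite{KK} proved the bound $\frac12$.

These sums are the first eigenfunctions of the Laplacian on the discrete cube. The problem we consider is whether the bound survives higher in the spectrum, that is, for homogeneous forms of degree $k$. The moment method gives $Pr(|Q|\leq \|Q\|_2)\geq\frac14e^{-4k}$ (apply \cite[Theorem 9.24]{OD} to $-Q^2$). On the cube an exponential loss does occur. The form
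\begin{equation}
\label{example}
Q=\prod_{i=1}^k\varepsilon_i-\prod_{i=1}^k\frac{\varepsilon_i+\varepsilon_{k+i}}2
\end{equation}
vanishes with probability $2^{-k}$ and equals $\pm1$ otherwise, so $Pr(|Q|\leq\|Q\|_2)=2^{-k}$.

We show that this loss is an effect of discreteness. For Gaussian variables, and on compact manifolds of nonnegative Ricci curvature, the bound $\frac12$ holds throughout the spectrum (Theorem \ref{main}). It follows that it holds on the cube in every degree, once the influences are small enough (Theorem \ref{signs}). The method also gives sharp moment inequalities (Theorem \ref{moments}). We do not use the theorem of \cite{KK}, and our results do not imply it.

The closest earlier results known to us concern norms. L.E.~Payne and I.~Stakgold \cite{PS} proved $\|f\|_1\leq\frac2\pi\|f\|_\infty$ for the first Dirichlet eigenfunction of a convex domain of volume one. D.~Jakobson and N.~Nadirashvili \cite{JN} compared the norms of the positive and negative parts of any nonconstant eigenfunction, with constants depending on the manifold. Recently A.~Galatan \cite{Ga} proved sharp Gaussian moment comparisons for a Wiener chaos $F$ of any order, among them $\|F\|_1\leq\sqrt{2/\pi}\,\|F\|_2$. With Markov's inequality this gives $Pr(|F|\leq\|F\|_2)>0.2$.

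Our proof keeps the scheme of Chebyshev's inequality, which bounds an indicator by a function of known mean. We apply it in the plane of the pair $(|f|,|\nabla f|)$, where Bochner's formula supplies many functions of nonpositive mean. The quantity $|\nabla f|^2+\lambda f^2$ that appears below is familiar from gradient estimates \cite{PS,LY}. Proving a sharp inequality by constructing a special function of two variables is in the spirit of Burkholder's method \cite{Bu}.

Let $M$ be a connected Riemannian manifold with a probability measure $d\mu=e^{-V}d\mathrm{vol}$, where $V$ is smooth. Put $L=\Delta-\nabla V\cdot\nabla$ and $\Ric_V=\Ric+\nabla^2V$. Probabilities, integrals and norms are taken with respect to $\mu$. By an {\it eigenfunction} we mean a smooth real $f\not\equiv0$ with $Lf=-\lambda f$ and $\lambda>0$, in one of the following settings.

\smallskip
(a) $M$ is compact without boundary.

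(b) $M$ is compact with smooth boundary and outer normal $\nu$. Either the boundary is convex and $\partial_\nu f=0$ on it, or its mean curvature $H$ (the sum of the principal curvatures) satisfies $H\geq\partial_\nu V$ and $f=0$ on it.

(c) $M=\mathbb R^n$, $\mu$ is the standard Gaussian measure and $f$ is a polynomial. Then $\Ric_V=1$, $\lambda$ is an integer and $f$ lies in the Wiener chaos of order $\lambda$.

\begin{theor}
\label{main}
Let $f$ be an eigenfunction in setting {\rm (a)}, {\rm (b)} or {\rm (c)} with $\|f\|_2=1$, and let $\Ric_V\geq\rho$ for a constant $\rho$. If $\rho\geq0$, then
\begin{equation*}
Pr(|f|\leq1)\geq\frac12+\frac{\rho}{120\lambda},
\end{equation*}
and the probability equals $\frac12$ if and only if $|\nabla f|^2+\lambda f^2$ is constant. If $\rho<0$, then
\begin{equation*}
Pr(|f|\leq1)\geq\frac12-\frac{|\rho|}{\lambda}.
\end{equation*}
\end{theor}

The value $\frac12$ is attained by $\sqrt2\cos t$ on the circle. The first bound covers, for example, spherical harmonics and eigenfunctions of flat tori in all dimensions. It extends to Wiener chaos in infinitely many variables by approximation in $L^2$, since $[-1,1]$ is closed.

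\bigskip
\noindent
{\it Proof.}
After rescaling the metric we may assume that $\lambda=1$, with $\rho$ now standing for $\rho/\lambda$. Let us denote
$$
u=|f|,\qquad q=|\nabla f|,\qquad\text{so that}\qquad \int u^2=\int q^2=1 .
$$
Both functions are locally Lipschitz, and $|\nabla u|=q$ almost everywhere.

We shall use functions $A(x,y)$ and $B(x,y)$ on the quadrant $x,y\geq0$ which are piecewise $C^1$, with finitely many pieces and up to the boundary of each piece. Their derivatives are taken piecewise. In setting (c) the functions and their first derivatives must have polynomial growth. Under the integral sign they are evaluated at $(u,q)$.

\begin{lemma}
\label{parts}
Let $B\geq0$ be continuous. Let $A=A_0(x,y)+j_0(y)+j_1(y)\mathbf 1_{\{x>1\}}$, where $A_0,j_0,j_1$ are continuous and piecewise $C^1$, $A_0(0,y)=0$ and $j_0,j_1\geq0$. Then
\begin{equation}
\label{general}
\int\Big(q^2A_x-uA-qB+(A_y+B_x)\nabla u\cdot\nabla q+B_y|\nabla q|^2\Big)+\rho\int qB\leq0 .
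\end{equation}
\end{lemma}

\noindent
{\it Proof of the lemma.}
Let $v$ be locally Lipschitz; in setting (c) let $v$ and $\nabla v$ have polynomial growth. If $v$ vanishes on $\{f=0\}$, then Green's formula for $v\operatorname{sign}f$ and $f$ gives
\begin{equation}
\label{green1}
\int(\nabla v\cdot\nabla u-vu)=0 .
\end{equation}
For any $v\geq0$ and $t\geq0$, apply this to $v\min\{1,(u-t)_+/\delta\}$. The term with the derivative of the second factor is nonnegative, so letting $\delta\to0$ gives
\begin{equation}
\label{green2}
\int_{\{u>t\}}(\nabla v\cdot\nabla u-vu)\leq0 .
\end{equation}

Next, Bochner's formula (see \cite{BGL}) reads
$$
\tfrac12Lq^2=|\nabla^2f|^2+\Ric_V(\nabla f,\nabla f)-q^2 .
$$
For $q_\delta=\sqrt{q^2+\delta^2}$ we have $|\nabla q_\delta|\leq|\nabla^2f|$, and hence $q_\delta Lq_\delta\geq(\rho-1)q^2$. In setting (b) we also have $\partial_\nu q^2\leq0$. Indeed, $\partial_\nu q^2=-2\,\mathrm{II}(\nabla f,\nabla f)$ under the Neumann condition, where $\mathrm{II}$ is the second fundamental form, and $\partial_\nu q^2=-2(H-\partial_\nu V)q^2$ under the Dirichlet condition. Integrating by parts and letting $\delta\to0$, we get for $v\geq0$
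\begin{equation}
\label{green3}
\int\big(\nabla v\cdot\nabla q-(1-\rho)vq\big)\leq0 .
\end{equation}

Now add (\ref{green1}) for $v=A_0(u,q)$, (\ref{green2}) for $v=j_0(q)$ and $t=0$, (\ref{green2}) for $v=j_1(q)$ and $t=1$, and (\ref{green3}) for $v=B(u,q)$. The chain rule may be applied on each piece separately, because two Lipschitz functions have the same gradient almost everywhere on the set where they coincide. This gives (\ref{general}). \hfill$\square$

\medskip
Let us denote
$$
E=y(A_y+B_x)-2xB_y,\qquad W=y^2A_x-xA-yB-x^2B_y .
$$
Suppose that $E=0$ and $B_y\geq0$. Where $q>0$, the first integrand in (\ref{general}) equals $W+B_y|\nabla q+u\nabla u/q|^2$. Almost everywhere on $\{q=0\}$ it equals $-uA\geq W$. Therefore
\begin{equation}
\label{key}
\int W+\rho\int qB+\int_{\{q>0\}}B_y\frac{|\nabla(u^2+q^2)|^2}{4q^2}\leq0 .
\end{equation}

The equation $E=0$ is easy to solve in polar coordinates. We write
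$$
x=rc,\quad y=rs,\quad c=\cos\theta,\quad s=\sin\theta,\quad P=r^2,
$$
$$
S=yA-xB,\qquad N=yB,\qquad D=y\partial_y-1=sc\,\partial_\theta+s^2r\partial_r-1 .
$$
Since $\partial_\theta=x\partial_y-y\partial_x$, direct differentiation gives
\begin{equation}
\label{polar}
DS-N_\theta=yE,\qquad S_\theta=-W+xE,\qquad DN=y^2B_y .
\end{equation}
So $E=0$ means $N_\theta=DS$, and in that case $W=-S_\theta$.

Put
$$
\kappa=\frac12+\frac1\pi,\qquad \ell=\kappa-\frac P{2\pi},\qquad \psi=\ell-\mathbf 1_{\{x\leq1\}} .
$$
For $P>1$, the part of the quarter circle $r^2=P$ on which $x\leq1$ has proportion $\frac2\pi\arcsin P^{-1/2}$, and $\ell$ is the tangent to this function at $P=2$. Since $\int(u^2+q^2)=2$, we have
\begin{equation}
\label{mean}
\int\psi=\frac12-Pr(|f|\leq1).
\end{equation}
Our aim is to construct $A$ and $B$ as in Lemma \ref{parts} with
\begin{equation}
\label{aim}
E=0,\qquad W\geq\psi,\qquad B_y>0\ \text{ for }y>0 .
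\end{equation}
We split the quadrant into three parts.

\medskip
{\it Case 1}, $x>1$. Take $S=S_1$ and $N=N_1$, where
$$
S_1=-\ell\theta,\qquad N_1=\frac\kappa2(\theta^2-s^2)+\frac P{2\pi}(s^2-\theta sc).
$$
Both $DS_1$ and $\partial_\theta N_1$ equal $\kappa(\theta-sc)+\frac P{2\pi}(sc-\theta+2\theta s^2)$. Hence $E=0$ and $W=\ell=\psi$. Explicitly,
\begin{equation}
\label{B1}
B=\frac{\kappa(\theta^2-s^2)}{2y}+\frac{y-x\theta}{2\pi}.
\end{equation}
The functions $B$ and $A=(S+xB)/y$ are smooth up to $y=0$, and $B=O(y^3)$ there. Further,
\begin{equation}
\label{DN1}
DN_1=\kappa m(\theta)+\frac{Ps^4}{2\pi},\qquad m(\theta)=(\theta-sc)sc-\frac{\theta^2-s^2}2 .
\end{equation}
We have $m(0)=0$ and $m'=2s^2(\sin2\theta-\theta)$. The ratio $m'/(s^4)'=1-\theta/\sin2\theta$ decreases on $(0,\frac\pi2)$, and hence so does $m/s^4$. Since $m(\frac\pi3)>0.09$ and $\kappa m(\frac\pi2)>-0.61$, we obtain
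\begin{equation}
\label{mbounds}
m\geq0\ \text{ on }[0,\tfrac\pi3],\qquad \kappa m\geq-0.61s^4\ \text{ on }[0,\tfrac\pi2].
\end{equation}
As $\frac2\pi>0.61$, it follows that for $y>0$
\begin{equation}
\label{easy}
DN_1>0\qquad\text{if}\quad P\geq4\quad\text{or}\quad\theta\leq\frac\pi3 .
\end{equation}
One of these conditions holds whenever $x\geq1$. So $B_y>0$ for $y>0$, and $B\geq0$.

\medskip
{\it Case 2}, $x\leq1$ and $P\geq2$. Put $\alpha=\arccos(1/r)$. Then $\theta\geq\alpha$, with equality on the line $x=1$, and $r\alpha_r=\cot\alpha$. Take
$$
S=S_1+\theta-\alpha,\qquad N=N_1+N_2,\qquad N_2=\int_\alpha^\theta g(t)\,dt,
$$
where
$$
g(t)=\sin t\cos t-\sin^2t\cot\alpha-(t-\alpha)=-\frac{\sin t\,\sin(t-\alpha)}{\sin\alpha}-(t-\alpha).
$$
Since $D(\theta-\alpha)=g(\theta)$, we have $E=0$ and $W=\ell-1=\psi$. The functions $A$ and $B$ continue those of Case 1 without a jump. On the line $x=0$,
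\begin{equation}
\label{j0}
yA(0,y)=S=\frac\pi4+\frac{P-2}4-\arctan\sqrt{P-1}\geq0,
\end{equation}
because $\arctan\sqrt{P-1}$ is concave and lies below its tangent at $P=2$.

It remains to check that $DN>0$. We have
$$
DN_2=sc\,g(\theta)+s^2\cot\alpha\;\partial_\alpha N_2-N_2,
$$
and the three terms are estimated by
$$
g(\theta)\geq-\frac{2s(\theta-\alpha)}{\sin\alpha},\qquad -N_2\geq\frac{(\theta-\alpha)^2}2,
$$
$$
\partial_\alpha N_2=\int_\alpha^\theta\Big(\frac{\sin^2t}{\sin^2\alpha}+1\Big)dt\geq2(\theta-\alpha).
$$
Using $\cos\alpha-c\geq(\theta-\alpha)\sin\alpha$, we get
\begin{equation}
\label{DN2}
DN_2\geq2s^2(\theta-\alpha)\frac{\cos\alpha-c}{\sin\alpha}+\frac{(\theta-\alpha)^2}2\geq\frac52s^2(\theta-\alpha)^2 .
\end{equation}
By (\ref{easy}) we may now assume that $P<4$ and $\theta=\frac\pi3+z$ with $0<z\leq\frac\pi6$. Then $\alpha<\frac\pi3$, so $\theta-\alpha\geq z$. On $[\frac\pi3,\frac\pi2]$ we have $0\leq t-\sin2t\leq0.2+3(t-\frac\pi3)$. Integrating $m'$ gives $m(\theta)\geq-s^2(0.4z+3z^2)$. Since $\kappa<\frac56$ and $Ps^2\geq\frac32$, formulas (\ref{DN1}) and (\ref{DN2}) yield
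$$
DN\geq s^2\Big(-\frac z3-\frac52z^2+\frac3{4\pi}+\frac52z^2\Big)\geq s^2\Big(\frac3{4\pi}-\frac\pi{18}\Big)>0 .
$$

\medskip
{\it Case 3}, $x\leq1$ and $P<2$. This part lies below the arc
$$
y=y_0(x)=\sqrt{2-x^2},\qquad0\leq x\leq1 .
$$
For $0\leq y\leq1$ let $b(y)$ be the value of (\ref{B1}) at $(1,y)$. For $y\geq1$ let $b(y)=b(1)+b'(1)(1-1/y)$. Then $b$ is $C^1$, $b(0)=0$, $b'>0$ for $y>0$, and
$$
b(1)=\kappa\Big(\frac{\pi^2}{32}-\frac14\Big)+\frac1{2\pi}-\frac18=0.0819\ldots,
$$
$$
b'(1)=\kappa\Big(\frac\pi8-\frac{\pi^2}{32}\Big)+\frac1{4\pi}=0.1485\ldots
$$
Put $G(y)=\int_0^yb'(t)\,dt/t$ and take
$$
B=b(y)+\beta(x),\qquad A=a(x)-\beta'(x)y+2xG(y).
$$
Here $\beta$ and then $a$ are chosen so that $B$ and $A$ agree on the arc with the functions of Case 2. Clearly $E=0$ and $B_y=b'$. Also $\beta(1)=0$, so $B$ is continuous across the line $x=1$.

\smallskip
We first estimate $\beta$. Let $\omega=\frac\pi2-\theta=\arcsin(x/\sqrt2)$ on the arc. Evaluating $N_1+N_2$ for $P=2$ and $\alpha=\frac\pi4$ gives
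\begin{equation}
\label{Narc}
N(x,y_0)=\frac{\pi^2}{32}-\frac12-\frac{(1-\kappa)\omega^2}2+\frac{\kappa y_0^2}4+\frac{xy_0\omega}{2\pi}.
\end{equation}
Hence, with $\gamma=\frac12-\frac{\pi^2}{32}-b'(1)=0.0430\ldots$,
$$
\beta(x)=-\frac\gamma{y_0}-(1-\kappa)\frac{\omega^2}{2y_0}+\frac{\kappa y_0}4+\frac{x\omega}{2\pi}-b(1)-b'(1).
$$
In particular $\beta(0)>0.028$ and $\beta'(0)=0$. From $\omega'=1/y_0$ and $y_0'=-x/y_0$ we find
$$
\Big(\frac1{y_0}\Big)''\geq\frac1{y_0^3},\qquad\Big(\frac{\omega^2}{2y_0}\Big)''\geq\frac1{y_0^3},\qquad y_0''=-\frac2{y_0^3},\qquad(x\omega)''=\frac{4-x^2}{y_0^3}.
$$
Therefore $y_0^3\beta''\leq-\gamma-(1-\kappa)-\frac\kappa2+\frac2\pi<0.003$. As $y_0\geq1$, on $[0,1]$ we have
\begin{equation}
\label{beta}
\beta''<0.003,\qquad\beta-x\beta'=\beta(0)-\int_0^xt\beta''(t)\,dt>0.026 .
\end{equation}
So $\beta/x$ decreases to $\beta(1)=0$, and $\beta\geq0$. Thus $B\geq0$ here and, by monotonicity in $y$, in Case 2 as well.

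\smallskip
Next we prove that $W\geq\psi$. The functions $S$ and $N$ of Cases 2 and 3 agree on the arc, and hence so do $S_\theta$ and $N_\theta$. Both pairs satisfy $DS=N_\theta$, so $S_r$ agrees on the arc, and then so does $S_{r\theta}$. Since $W=-S_\theta$, the difference $W-\psi$ vanishes on the arc together with its gradient. Now
$$
W=y^2a'-y^3\beta''-xa-y(\beta-x\beta')+2(y^2-x^2)G-yb-x^2b' .
$$
This function is continuous, and for $y\neq1$
\begin{equation}
\label{Wy}
\begin{split}
\frac{(W-\psi)_y}y=2a'+\frac1\pi&+\Big[-3y\beta''-\frac{\beta-x\beta'}y\Big]\\
&+\Big[4G+b'-\frac by\Big]-x^2\,\frac{(y^2b')'}{y^3}.
\end{split}
\end{equation}
We claim that the right side is nondecreasing in $y$ on $(0,y_0)$. For $y<1$ and $\theta=\arctan y$, formula (\ref{DN1}) gives
$$
\frac{(y^2b')'}{y^3}=2\kappa c^5\Big(2c-\frac\theta s\Big)+\frac{c^2+c^4}\pi .
$$
This is positive and decreasing for $\theta\in(0,\frac\pi4)$. For $y>1$ we have $(y^2b')'=0$. So the last term in (\ref{Wy}), taken with its sign, is nondecreasing. The second bracket is continuous and has derivative $(y^2b')'/y^2+b'/y+b/y^2\geq0$. By (\ref{beta}), the first bracket has derivative at least $-0.009+0.026/2>0$. This proves the claim.

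The expression (\ref{Wy}) vanishes at $y=y_0$, so it is nonpositive below the arc. Hence $W-\psi$ is nonincreasing in $y$ and equals zero at $y_0$. Thus $W\geq\psi$.

\smallskip
Finally we check the jumps of $A$. By (\ref{j0}) we have $A(0,\sqrt2)=0$, and $\beta'(0)=0$. So $A(0,y)=0$ for $y\leq\sqrt2$, and $j_0(y)=A(0,y)$ is continuous and nonnegative for all $y$.

The jump $j_1(y)=A(1+,y)-A(1-,y)$ is zero for $y\geq1$. For $y<1$, the equation $E=0$ on both sides of the line $x=1$ gives $j_1'(y)=\beta'(1)+h(y)$, where by (\ref{B1})
$$
h(y)=-B_x(1+,y)=(\theta-sc)\Big(\kappa c^2+\frac1{2\pi}\Big),\qquad\theta=\arctan y .
$$
At the point $(1,1)$ all three definitions of $B$ have the same gradient. Indeed, $N_2$ vanishes on $x=1$ together with its gradient, while in Cases 2 and 3 the derivatives along the arc agree and $B_y(1,1)=b'(1)$. Hence $\beta'(1)=-h(1)$. Moreover,
$$
\frac{dh}{d\theta}\geq2\kappa sc(\sin2\theta-\theta)\geq0\qquad\text{for }0\leq\theta\leq\frac\pi4 .
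$$
So $j_1'(y)=h(y)-h(1)\leq0$ on $[0,1]$. As $j_1(1)=0$, we get $j_1\geq0$.

\medskip
The three cases together give functions $A$ and $B$ that satisfy (\ref{aim}) and the assumptions of Lemma \ref{parts}. The polynomial growth is clear from the formulas. By (\ref{key}) and (\ref{mean}),
\begin{equation}
\label{final}
Pr(|f|\leq1)\geq\frac12+\rho\int N+\int_{\{q>0\}}B_y\frac{|\nabla(u^2+q^2)|^2}{4q^2}.
\end{equation}
This already proves the bound $\frac12$ for $\rho\geq0$. For the terms with $\rho$ we show that
\begin{equation}
\label{Nbounds}
\frac{y^4}{40(1+P)}\leq N\leq0.61+\frac{y^2}{2\pi}.
\end{equation}
The upper bound holds in Cases 1 and 2 because $N\leq N_1$ there. In Case 3 it follows from $N(x,y)\leq N(x,y_0)$ and (\ref{Narc}).

For the lower bound, notice that
$$
y-x\theta=\int_0^y\frac{t^2\,dt}{x^2+t^2}\geq\frac{y^3}{3P}.
$$
By (\ref{B1}) this settles $x>1$. It also settles the square $x,y\leq1$, where $B\geq b(y)\geq y^3/(6\pi(1+y^2))$. If $x\leq1\leq y$, then $B\geq b(1)>0.08$. If moreover $y\geq3$, then (\ref{DN1}), (\ref{mbounds}) and (\ref{DN2}) give
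$$
B_y\geq s^2\Big(\frac1{2\pi}-\frac{0.61}P\Big)>0.08 .
$$
So $B\geq0.08\max\{1,y-2\}\geq y/40$ for $x\leq1\leq y$, and (\ref{Nbounds}) is proved.

By the Cauchy inequality $\int q^4/(1+u^2+q^2)\geq\frac13$. Hence $\frac1{120}\leq\int N\leq1$, and (\ref{final}) gives both bounds of the theorem.

Suppose that $\rho\geq0$ and the probability equals $\frac12$. By (\ref{final}) the gradient of $f^2+|\nabla f|^2$ vanishes on $\{q>0\}$. It vanishes on $\{q=0\}$ trivially, so this function is constant. Conversely, let it be constant, and hence equal to $2$. Integration by parts gives
$$
\int f^{2j+2}=(2j+1)\int f^{2j}(2-f^2),\qquad j\geq0 .
$$
So the bounded variable $f^2$ has the moments, and hence the law, of $2\cos^2t$ on the circle. The probability is then $\frac12$. \hfill$\square$

\bigskip
We now return to random signs. The gain from the curvature of the Gaussian measure pays for the error in the invariance principle.

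\begin{theor}
\label{signs}
Let $Q(\varepsilon)=\sum_{|I|=k}w_I\prod_{i\in I}\varepsilon_i$, where $k\geq1$ and $\sum w_I^2=1$. Let $\tau=\max_i\sum_{I\ni i}w_I^2$ be the largest influence. There is an absolute constant $C$ such that if $\tau\leq(Ck)^{-16k}$, then
$$
Pr(|Q(\varepsilon)|\leq1)\geq\frac12+\frac1{240k}.
$$
\end{theor}

By (\ref{example}), a restriction on $\tau$ cannot be omitted for $k\geq2$.

\bigskip
\noindent
{\it Proof.}
Let $Z$ be a standard Gaussian vector. The invariance principle of E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz \cite[Theorem 2.1]{MOO} states that for such a form
$$
\sup_t\big|Pr(Q(\varepsilon)\leq t)-Pr(Q(Z)\leq t)\big|\leq C_0k\tau^{1/(8k)},
$$
where $C_0$ is absolute. The polynomial $Q$ is an eigenfunction in setting (c), with $\lambda=k$, $\rho=1$ and norm one. By Theorem \ref{main},
$$
Pr(|Q(\varepsilon)|\leq1)\geq\frac12+\frac1{120k}-2C_0k\tau^{1/(8k)} .
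$$
It suffices to take $C^2=480C_0$. \hfill$\square$

\bigskip
The cosine is extremal for moments too. Let us denote
$$
K_p=\frac2\pi\int_0^{\pi/2}\cos^pt\,dt .
$$

\begin{theor}
\label{moments}
Let $f$ be an eigenfunction in setting {\rm (a)} or {\rm (b)}, and let $\Ric_V\geq0$. Then
\begin{align*}
\|f\|_p&\leq\sqrt2\,K_p^{1/p}\|f\|_2\qquad\text{for }1\leq p\leq2,\\
\|f\|_p&\geq\sqrt2\,K_p^{1/p}\|f\|_2\qquad\text{for }2\leq p<\infty .
\end{align*}
Equality holds for $\cos t$ on the circle.
\end{theor}

Taking $p=1$ and letting $p\to\infty$, we get
$$
\|f\|_1\leq\frac{2\sqrt2}\pi\|f\|_2\leq\frac2\pi\|f\|_\infty .
$$
For smooth convex domains this sharpens the inequality of \cite{PS} and extends it to all eigenfunctions. In setting (c) better constants are known, see \cite{Ga}.

\bigskip
\noindent
{\it Proof.}
We keep the normalization and notation of the proof of Theorem \ref{main}. By continuity we may assume that $p>1$ and $p\neq2$. Put $e=\operatorname{sign}(p-2)$ and
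$$
\sigma(\theta)=\int_0^\theta(\cos^pt-K_p)\,dt,\qquad\xi=sc\,\sigma'+(ps^2-1)\sigma,\qquad\zeta(\theta)=\int_0^\theta\xi(t)\,dt .
$$
Take $S=er^p\sigma$ and $N=er^p\zeta$. By (\ref{polar}) we have $E=0$ and $W=e(K_pr^p-x^p)$. The functions $A$ and $B$ are homogeneous of degree $p-1$ and are $C^1$ away from the origin. Also $A(0,y)=0$, because $\sigma(\frac\pi2)=0$.

Let us check that $B\geq0$ and $B_y\geq0$. With $z=c^2$ and $d=p-1+pz$, differentiation gives
$$
\Big(\frac\xi c\Big)'=\frac{sd}{c^2}\,Y,\qquad\text{where}\quad Y=\sigma-\frac{sc\,\big(c^p+(p-1)K_p\big)}d,
$$
and
$$
d^2\,\frac{dY}{d\theta}=z\big((p-1)(5p-2)+p^2z\big)\big(2(p-1)R(z)-K_p\big),
$$
where
$$
R(z)=z^{p/2-1}\,\frac{p+(p-1)z}{(p-1)(5p-2)+p^2z}.
$$
The fraction in $R$ has determinant $(p-1)^2(5p-2)-p^3=(p-2)(2p-1)^2$. So both factors of $R$ increase in $z$ if $p>2$, and both decrease if $p<2$. Hence, as $\theta$ grows, $e\,dY/d\theta$ changes sign at most once, from plus to minus. Since $Y(0)=Y(\frac\pi2)=0$, we get $eY\geq0$.

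Thus $e\xi/c$ is nondecreasing and starts from zero, which gives $0\leq e\zeta\leq e\xi s/c$. So $B\geq0$, and since $ps^2-1\geq-c^2$,
$$
DN=er^p\big(sc\,\xi+(ps^2-1)\zeta\big)\geq er^p(sc\,\xi-c^2\zeta)\geq0 .
$$

Let $\chi=\chi_0(r/\delta)$, where $\chi_0$ is smooth and nondecreasing, vanishes near $0$ and equals $1$ on $[1,\infty)$. Apply (\ref{general}) to $\chi A$ and $\chi B$ with $\rho=0$. The terms without derivatives of $\chi$ add up to at least $\chi W$. The remaining terms are
$$
q^2A\chi_x+(A\chi_y+B\chi_x)\nabla u\cdot\nabla q+B\chi_y|\nabla q|^2 .
$$
The last of them is nonnegative. The others are $O(\delta^{p-1})$, since $\nabla q$ is bounded. Letting $\delta\to0$ gives $\int W\leq0$. Together with Jensen's inequality this yields
$$
e\int|f|^p\geq eK_p\int(u^2+q^2)^{p/2}\geq eK_p2^{p/2},
$$
as required. \hfill$\square$

\bigskip
\begin{remark}
Without a curvature bound there is no positive constant in Theorem {\rm\ref{main}}. Let $w$ be a smooth, positive, even and $\pi$-periodic probability density on the circle. Take the measure $w\,dt$ and the metric $dt^2/T(t)$, where
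$$
T(t)=\frac1{w(t)\sin t}\int_0^tw(z)\cos z\,dz
$$
is smooth and positive. Then $Lf=(wTf')'/w$, so $f=\cos t$ is an eigenfunction with $\lambda=1$. Let $w\,dt$ consist of a uniform part of mass $\eta$ and a part supported in $\{\cos^2t>1-\eta/2\}$. Then $\|f\|_2^2\leq1-\eta/2$, and so $Pr(|f|\leq\|f\|_2)\leq\eta$.
\end{remark}

\begin{remark}
The constant $\frac12$ is sharp for the class of all spaces in Theorem {\rm\ref{main}} with $\rho\geq0$. We have not shown that it is sharp for Wiener chaos alone. There the best constant valid for all orders lies between $\frac12$ and the normal value $0.6826\ldots$, and the moment comparisons of {\rm\cite{Ga}} suggest that it may equal the latter.
\end{remark}

\end{document}
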